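# How Deep Must Resets Go? A Depth–Sample Trade-off for Multi-turn RLHF with Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

REFUEL trains a dialogue policy by resetting to a shared prefix and comparing two rollouts. Its analysis relies on policy completeness and on coverage of a good policy. We ask whether completeness and resets can do without coverage. For log-linear policies with $d$ weights shared over $H$ turns, the answer depends on the *depth* $D$ to which resets to previously generated prefixes are nested. REFUEL has depth one.

For any $\zeta>0$, we construct problems in which every log-linear policy has a linear $Q$ function up to uniform error $\zeta$, yet every depth-$D$ learner needs $d^{\Omega(H/(D+1))}$ rollouts. These problems have $d$ polynomial in $H$, exponentially many responses, and coefficients of norm $\mathrm{poly}(d)/\zeta$. In contrast, no resets are needed when *all* policies have linear $Q$ functions.

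We also give a depth-$D$ algorithm that needs no coverage. It matches the lower bound up to a constant factor in the exponent when $\zeta$ is exponentially small and the response count and norms have polynomially bounded logarithms. In that regime, polynomial sample complexity is possible exactly when $D=\Omega(H)$.

## 1 Introduction

A conversation with a simulated user can be restarted from any prefix that has already occurred. Gao et al. (2024) build REFUEL on this ability. The algorithm rolls in to a random turn, completes the conversation twice, and regresses the difference of the two rewards.

Their analysis has two ingredients. *Approximate Policy Completeness* (APC) says that the policy class can express its own improvement step. For log-linear policies, it asks that each policy in the class have a $Q$ function that is nearly linear, up to a function of the state. *Coverage* says that every iterate visits the states and responses of a good policy.

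There is reason to hope that coverage could be removed. When every policy has a linear $Q$ function, polynomially many samples suffice without coverage, both with resets (Yin et al., 2022) and without them (Weisz et al., 2023). APC asks for linearity only of the log-linear policies, but these are the only ones that REFUEL plays. Could a better loss, an exploration bonus, or more rollouts per prefix make up the difference?

We show that none of these changes suffices, and we identify one that does. Resets must be *nested*: the learner must reset inside a rollout that itself began with a reset, and do so repeatedly. Write $m=\lceil H/(D+1)\rceil$ for nesting depth $D$. We make three contributions.

**1. A lower bound for every learner with shallow resets.** Depth-$D$ learners can need $\Omega(d^{m/10})$ rollouts, even when APC holds at every reachable state with an arbitrarily small positive error. The norm bound in the construction grows inversely with this error. For depth one, which includes REFUEL, the bound is $H^{\Omega(H)}$ with $d=O(H^5)$.

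**2. A separation between log-linear and all-policy realizability.** The construction needs no state-dependent offset, so the $Q$ functions themselves are nearly linear. The theorem of Weisz et al. (2023) therefore fails if its assumption is restricted to softmax policies that use the same features and share weights across turns. It fails already with inverse-polynomial error and polynomial norms.

**3. An algorithm with the same exponent up to a constant.** With $Y$ responses per turn, depth $D$ suffices to find a $\Delta$-optimal policy from $(2dH\ln Y/\Delta)^{O(m)}$ rollouts, up to logarithmic factors. The algorithm needs no coverage. It requires the uniform APC error to be at most $(2dH\ln Y/\Delta)^{-cm}$ for an absolute constant $c$.

## 2 Preliminaries

A conversation has $H$ turns. The state $s_h$ is the transcript up to the user's $h$-th message. The assistant chooses one of $Y\ge2$ responses $y_h$, and the user replies at random. The finished transcript $s_{H+1}=(s_H,y_H)$ earns a reward $r(s_{H+1})\in[0,1]$. We write $J(\pi)$, $V^\pi$ and $Q^\pi$ for the expected reward and the value functions, and $J^*=\max_\pi J(\pi)$. A policy is $\Delta$-optimal if $J(\pi)\ge J^*-\Delta$. A state is *reachable* if some policy visits it with positive probability.

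**Rollouts and depth.** A rollout that begins a fresh conversation has depth $0$. A rollout that begins at a prefix $s_h$ of an earlier rollout of depth $i$ has depth $i+1$. In both cases the learner chooses responses adaptively and observes the messages and the reward.

A *depth-$D$ learner* makes only rollouts of depth at most $D$. It is otherwise unrestricted, and may output any policy. Depth $0$ is online RL, and depth $H$ is unrestricted local simulator access. REFUEL has depth $1$, as does any method that branches from ordinary trajectories, however many branches it draws.

**Completeness.** The learner knows a feature map $\phi(s,y)\in\mathbb R^d$ with $\|\phi\|_2\le1$. It defines the log-linear class
$$\Pi=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi_\theta(y\mid s)\propto\exp(\theta^\top\phi(s,y)).$$
As in Gao et al., a single $\theta$ is used at all turns.

**Assumption 1 (uniform APC).** For every $\pi\in\Pi$ there are a vector $w$ with $\|w\|_2\le B$ and a function $g$ such that, for all reachable $s$ and all $y$,
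$$|Q^\pi(s,y)-w^\top\phi(s,y)-g(s)|\le\zeta .$$

The log-linear APC condition of Gao et al. bounds the same residual in mean square under $\pi$. Assumption 1 implies it with $\epsilon_\Pi=\zeta^2$. With $g=0$, it also implies the $Q$ function approximation condition for NPG (Agarwal et al., 2021) that they compare against.

### 2.1 Why the Error Should Be Uniform

The mean-square condition admits a trivial lower bound. Take $\phi=0$, a deterministic user, and one rewarding transcript among $Y^H$. The on-policy error is at most $Y^{-H}$, and no kind of reset helps to find that transcript.

Assumption 1 excludes this example. With small uniform error, unrestricted resets are enough to learn (Theorem 2). A lower bound in that regime therefore measures what is lost by limiting resets.

## 3 The Price of Shallow Resets

Throughout, $m=\lceil H/(D+1)\rceil$.

**Theorem 1.** Let $H\ge2$, let $q\ge10H^2$ be prime, and let $\zeta\in(0,1]$. There is a finite family of problems with
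$$d=(H-1)(q^2+1)+1,\qquad B=\sqrt{2H}\,q/\zeta,\qquad \ln Y=O(q\ln(q/\zeta)),$$
which share their prompt, features and reward function, such that the following hold.

1. Every problem satisfies Assumption 1 with $g=0$.
2. Every problem has $\sup_{\pi\in\Pi}J(\pi)\ge0.9$.
3. For every $D\ge0$ and every depth-$D$ learner making at most $N$ rollouts, there is a problem in the family on which its output $\hat\pi$ satisfies
$$\mathbb E\,J(\hat\pi)\le 2(N+1)\,d^{-m/10}.$$

The proof is in Appendix A. Only the user is unknown to the learner.

The last bound does not depend on $\zeta$. Taking $\zeta=d^{-c}$ for any constant $c$ gives $B\le d^{c+1}$. Even with error as small as any fixed inverse power of $d$, and with polynomial norms, depth-one learners therefore need $d^{\Omega(H)}$ rollouts.

### 3.1 Intuitive Explanation of the Construction

**A leak hides the secret.** The user holds a secret $k$, which indexes one of many nearly orthogonal unit vectors $v_a$. Each turn offers a menu of guesses, and the advantage of guessing $a$ is proportional to $\langle v_a,v_k\rangle$. For a wrong guess this inner product is at most a small number $\gamma$.

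The user can therefore end the conversation with probability $1-\gamma$ after a wrong guess. Otherwise it offers a new menu, drawn without reference to $k$, that contains $k$ with exactly the right probability. This adapts the leaking construction of Wang et al. (2021) for linear $Q^*$. Information about $k$ appears only at the end. A depth-$D$ learner must survive about $H/(D+1)$ consecutive leaks in one rollout to get there.

**Passes block the wrong guesses.** A softmax policy can spread its mass over wrong guesses. Its value then depends on the whole menu, which destroys linearity. We add two kinds of *pass* responses whose logits receive a bonus weight $\tau$. If $\tau$ is large compared with the part of $\theta$ orthogonal to $v_k$, the passes dominate every wrong guess. This holds whatever the component of $\theta$ along $v_k$. The value of a menu then depends, up to a small error, only on whether it contains $k$.

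**A gate disposes of all other weights.** All reward lies behind a gate at the last turn. The gate's features read the *same* weights as the earlier turns, and a log-linear policy passes the gate with non-negligible probability only if $\tau$ is large in the above sense. Every policy in $\Pi$ thus either behaves regularly on the menus or has almost no value before the gate. In both cases its $Q$ function is nearly linear. A policy outside $\Pi$ can behave irregularly and still pass the gate, so the all-policy results do not apply.

### 3.2 An Algorithm with a Matching Exponent

Split the turns into consecutive *blocks* of length $m$, the last possibly shorter. There are at most $D+1$ blocks. Given a target accuracy $\Delta\in(0,1]$, set
$$\beta=\frac{\Delta}{4H\ln Y},\qquad \kappa=\Big(\frac{\beta}{100dH}\Big)^2,\qquad \xi=\kappa^{2m},\qquad \epsilon_j=\kappa^{m+((j-1)\bmod m)}\quad(j\in[H]).$$

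The algorithm maintains an ellipsoid $\mathcal E=\{\hat w+Gx:\|x\|\le1\}$ and plays $\hat\pi=\pi_{\hat w/\beta}$. At a state $s$, let $(y^+,y^-)$ be a pair of responses maximizing $\|G^\top(\phi(s,y^+)-\phi(s,y^-))\|$. Put
$$\psi(s)=\phi(s,y^+)-\phi(s,y^-),\qquad z(s)=G^\top\psi(s),\qquad \lambda(s)=\min\{1,\|z(s)\|^2\}.$$
Thus $\lambda(s)$ measures the uncertainty at $s$.

A *probe* consists of a starting point and a set of marked turns within one block. It follows $\hat\pi$, except that at each marked turn it draws a uniform sign $\sigma$ and plays $y^\sigma$. Write $U$ for the uniform distribution on responses. The sample size $n$ is fixed in Appendix B.

> **Algorithm 1.** Start with $\mathcal E$ equal to the ball of radius $B+1$ about the origin.
>
> 1. Let the probe start a fresh conversation, in the first block, with no marks. Set $h=0$.
> 2. Draw $n$ rollouts from the probe.
> 3. If the average of $\lambda(s_j)$ is at least $\epsilon_j$ for some $j>h$ in the probe's block, mark $j$, set $h=j$, and go to Step 2.
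> 4. For each rollout and each later block, reset to the rollout's state $s$ at the first turn of that block, and draw $n$ continuations of $\hat\pi$. If, for some such $s$ and some $j$ in its block, the average of $\lambda(s_j)$ is at least $\epsilon_j$, replace the probe by the one that starts at $s$ and marks only $j$. Then set $h=j$ and go to Step 2.
> 5. If $h=0$, return $\hat\pi$.
> 6. For each rollout of Step 2, let $\sigma$ be its sign at turn $h$, evaluate $\psi$ and $z$ at $s_h$, and put $\nu=\max\{1,\|z\|\}$ and
> $$R=r(s_{H+1})-\beta\sum_{j>h}\mathrm{KL}(\hat\pi(\cdot\mid s_j)\,\|\,U).$$
> Let $\hat\Sigma$ and $\hat c$ be the averages of $zz^\top/\nu^2$ and $(2\sigma R-\hat w^\top\psi)z/\nu^2$. Let $\mu$ be the top eigenvalue of $\hat\Sigma$, with unit eigenvector $e$. Replace $\mathcal E$ by
> $$\Big\{\hat w+Gx:\ \big(1-\tfrac1{2d}\big)\|x\|^2+8\,(e^\top x-e^\top\hat c/\mu)^2\le1\Big\}$$
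> and go to Step 1.

Like REFUEL, Step 6 regresses a difference of $Q$-values, which cancels $g$. Steps 3 and 4 first search for a place where the current turn is much more uncertain than the turns after it.

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $\Gamma=(2dH\ln Y/\Delta)^{cm}$ and $\delta\in(0,1)$, and suppose Assumption 1 holds with $\zeta\le1/\Gamma$. Then Algorithm 1 has depth at most $D$. With probability at least $1-\delta$, it returns a $\Delta$-optimal policy in $\Pi$ after at most $\Gamma\ln^3((B+2)/\delta)$ rollouts.

The proof is in Appendix B. Within a block, squared errors can grow by a polynomial factor per turn. At a block boundary, resets bound the future error separately for each sampled prefix. Its contribution to earlier regressions is then of second order, which stops the growth.

### 3.3 The Resulting Trade-off

**Corollary 3.** Let $H$ and $d$ be as in Theorem 1, with $d$ larger than an absolute constant. Consider all problems satisfying Assumption 1 with $\zeta=e^{-d}$, $\ln B\le2d$ and $\ln Y\le d^2$. For every $D\ge0$, the minimax number of rollouts a depth-$D$ learner needs to find a $\frac12$-optimal policy with probability at least $\frac12$ is
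$$d^{\,\Theta(\lceil H/(D+1)\rceil)}.$$

*Proof.* Since $q\le\sqrt d$, the family of Theorem 1 lies in this class for large $d$. A successful learner has $\mathbb EJ(\hat\pi)\ge0.2$, so $N+1\ge d^{m/10}/10$. Conversely, $m\le H\le d^{1/4}$ gives $\Gamma=d^{O(m)}\le e^d$ for large $d$, so Theorem 2 applies. ∎

## 4 Related Work

**Linear value functions.** Under all-policy realizability, polynomial sample complexity is known with a generative model (Lattimore et al., 2020), local access (Yin et al., 2022), and online access (Weisz et al., 2023). The last result tolerates inverse-polynomial uniform error and depends only logarithmically on norms.

If only $Q^*$ is linear, Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds. We borrow their nearly orthogonal secret, and the leak of Wang et al. The passes and the gate are what extend linearity from one policy to all of $\Pi$.

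Karimi and Tan (2025) also study realizability for a softmax class. They prove conditional computational hardness, with separate features for policies and values. Our bound is statistical and unconditional, and uses one feature map for both, as APC requires.

**Resets.** Foster et al. (2025) show that a linear KL-regularized optimal value function can be learned with unrestricted resets. The case $m=1$ of Theorem 2 is close to their result, and we follow them in exploiting the second-order error of regularized policies. Lemma 6 below is a discrete, approximate form of the known correspondence between NPG and entropy-regularized optima (Müller and Cayci, 2024). Step 6 is a standard ellipsoid cut.

Li et al. (2021) bound the number of state revisits under linear $Q^*$ with a gap. Krishnamurthy et al. (2025), Li (2026) and Rege (2026) study access models for policy learning and post-training under other assumptions. To our knowledge, earlier work gives neither a separation between online and local access under Assumption 1 nor matching exponents as a function of nesting depth.

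## 5 Conclusion and Limitations

Under log-linear completeness with small uniform error, resets can replace coverage, but only when nested to a depth proportional to the horizon. No change to REFUEL that keeps its shallow resets can give a polynomial guarantee without a further assumption.

The lower bound has $\zeta>0$ and $B=\mathrm{poly}(d)/\zeta$. It does not address errors much smaller than $1/B$, including $\zeta=0$. It uses exponentially many responses, and it does not cover learners that can start from transcripts they have never generated. The upper bound counts rollouts, not computation, and its error tolerance shrinks exponentially with $m$. The constants in the two exponents differ.

## Appendix A: Proof of Theorem 1

**Parameters.** Put $L=H-1$ and $\gamma=H/q\le1/(10H)$. Let $\mathcal K$ be the set of polynomials over $\mathbb F_q$ of degree at most $H$, and let $K=|\mathcal K|=q^{H+1}$. Define vectors in $\mathbb R^{q^2}$ by
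$$v_a(i,j)=q^{-1/2}\,\mathbf 1[a(i)=j]\quad(a\in\mathcal K),\qquad u(i,j)=\gamma q^{-1/2}.$$
Two distinct polynomials in $\mathcal K$ agree at no more than $H$ points. Hence
$$\|v_a\|=1,\qquad \langle v_a,v_{a'}\rangle\in[0,\gamma]\ \ (a\ne a'),\qquad \langle u,v_a\rangle=\gamma,\qquad \|u\|\le\tfrac13 .$$
The set of *labels* is $\mathcal F=\{0,u\}\cup\{v_a:a\in\mathcal K\}$. Set
$$\Lambda=H/\zeta,\qquad M=\big\lceil\max\{(4\Lambda)^{1/\gamma},\,12K\Lambda\}\big\rceil,\qquad Y=2M+2 .$$
Then $\ln Y=O(q\ln(q/\zeta))$.

The feature space consists of $L$ copies of $\mathbb R^{q^2}$ and $L+1$ further coordinates $e_0,\dots,e_L$. We write $[f]_h$ for $f$ placed in the $h$-th copy. We normalize the features at the end of the construction.

**States and features.** The user's latest message names one of the following situations. Features and transitions depend on the transcript only through this message.

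- *Menu* $(h,A)$, for $h\le L$ and $A\subseteq\mathcal K$. There are $M+2-K$ low passes with label $0$ and $M$ high passes with label $u$. There is also one guess for each $a\in\mathcal K$, with label $v_a$ if $a\in A$ and label $0$ otherwise. A response with label $f$ has feature
$$[f]_h+e_h+\mathbf 1[\text{it is a pass}]\,e_0 .$$
- *Corridor* $(h,k)$, for $2\le h\le L$ and $k\in\mathcal K$. There are two responses *go*, with feature $[v_k-u]_h-e_0$, and $2M$ responses *stop*, with feature $0$.
- *Gate* $k$, at turn $H$. There is one response *go*, with feature $\Lambda e_0$. The other $2M+1$ responses are *stop*. Their features run, with repetition, through all the vectors
$$\pm\frac{\Lambda}{\gamma}\big[f-\langle f,v_k\rangle v_k\big]_h\qquad(f\in\mathcal F,\ h\le L).$$
This is possible because $2M+1\ge2L(K+2)$.
- *Dead.* All features are $0$, and the next state is dead.

The prompt is the menu $(1,\mathcal K)$. The reward is $1$ if the last response is *go* at a gate, and $0$ otherwise.

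**The user with secret $k$.** At each turn $h\le L$ the user draws a fresh coin $\omega$, uniform on $(0,1]$.

- At a menu with $h<L$, after a response with label $f$: if $\omega\le\gamma$, move to the menu $(h+1,\{a:\langle f,v_a\rangle\ge\omega\})$. If $\omega>\gamma$ and $f=v_k$, move to the corridor $(h+1,k)$.
- At a menu with $h=L$: move to gate $k$ if $\omega\le\langle f,v_k\rangle$.
- At a corridor, after *go*: if $\omega>\gamma$, move to the corridor $(h+1,k)$, or to gate $k$ when $h=L$.

Every other case leads to the dead state. Call this problem $\mathcal M_k$. Corridors and gates of other secrets are unreachable in it.

The theorem follows from two lemmas.

**Lemma 4.** For every $\theta$ there is a $w$ with $\|w\|\le\sqrt{2H}$ such that $|Q^{\pi_\theta}-w^\top\phi|\le\zeta$ at all reachable states of $\mathcal M_k$.

**Lemma 5.** If $k$ is uniform on $\mathcal K$, every depth-$D$ learner with at most $N$ rollouts has $\mathbb E J(\hat\pi)\le2(N+1)\gamma^{m'}$, where $m'=\lceil L/(D+1)\rceil$.

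All features have norm at most $\Lambda/\gamma=q/\zeta$. Dividing them by this number leaves $\Pi$ unchanged, so Lemma 4 gives Part 1.

For Part 2, use the unnormalized features and take $\theta=t\sum_h[v_k]_h+\frac t2e_0$ with $t\to\infty$. The limiting policy guesses $k$ at every menu containing $k$, and plays *go* at corridors and at the gate. Every menu it meets contains $k$. It can fail only in a corridor, with probability $\gamma$ per turn. Its value is at least $(1-\gamma)^L\ge0.9$.

For Part 3, note that $d\le Hq^2\le(q/H)^5$, so $\gamma\le d^{-1/5}$. Also $m'\ge m/2$. Now apply Lemma 5. ∎

### A.1 Proof of Lemma 4

Fix $k$ and $\theta$, and write $\pi=\pi_\theta$. Let $\theta^h$ be the component of $\theta$ in the $h$-th copy of $\mathbb R^{q^2}$. Put
$$\tau=\theta^\top e_0,\qquad t_h=\langle\theta^h,v_k\rangle,\qquad Z=\max_{h\le L,\,f\in\mathcal F}\big|\langle\theta^h,f\rangle-\langle f,v_k\rangle t_h\big| .$$
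At a menu of turn $h$, drop the factor $e^{\theta^\top e_h}$ common to all responses. The total softmax weights of the low passes, the high passes, and the guess $k$ when $k\in A$, are then
$$W_0=(M+2-K)e^\tau,\qquad W_1=Me^{\tau+\langle\theta^h,u\rangle},\qquad W_2=e^{t_h}.$$
Define $p_h=W_2/(W_1+W_2)$ and $p'_h=W_1/(W_0+W_1)$. Note that $p_h$ is also the probability of *go* in the corridor at turn $h$.

Let $b_H$ be the probability of *go* at the gate, and let $\alpha_H=0$. For $h\le L$ set
$$b_h=(1-\gamma)p_hb_{h+1},\qquad \alpha_h=\gamma\alpha_{h+1}+\gamma p'_hb_{h+1}.$$
These numbers lie in $[0,1]$, and $b_h\le b_H$. The gate has value $b_H$, and the corridor at turn $h$ has value exactly $b_h$.

**Candidate values.** At the menu $(h,A)$, for a response with label $f$, define
$$\bar Q_h(f)=\gamma\alpha_{h+1}+b_{h+1}\langle f,v_k\rangle,\qquad \bar V_h(A)=\alpha_h+b_h\mathbf 1[k\in A].$$
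Let $\bar V=V^\pi$ at all other states.

We check that $\bar Q_h(f)$ is exactly the expectation of $\bar V$ at the next state. For $h=L$ this is immediate. For $h<L$ and $f\ne v_k$, a menu follows with probability $\gamma$. A menu containing $k$ follows with probability $\langle f,v_k\rangle\le\gamma$. For $h<L$ and $f=v_k$, the expectation is $\gamma(\alpha_{h+1}+b_{h+1})+(1-\gamma)b_{h+1}$. Each case gives $\bar Q_h(f)$.

It remains to compare $\bar V_h(A)$ with the average of $\bar Q_h$ under $\pi$. We claim that at every menu
$$\big|\mathbb E_\pi\bar Q_h(f)-\bar V_h(A)\big|=b_{h+1}\Big|\mathbb E_\pi\langle f,v_k\rangle-\gamma p'_h-(1-\gamma)p_h\mathbf 1[k\in A]\Big|\le\frac1\Lambda. \tag{1}$$
The equality follows from the definitions. For the inequality there are two cases.

**Case 1: $\tau\le Z/\gamma-1$.** Some *stop* at the gate has logit $\Lambda Z/\gamma$, while *go* has logit $\Lambda\tau$. Thus $b_{h+1}\le b_H\le e^{-\Lambda}\le1/\Lambda$. The other factor in (1) is at most $1$.

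**Case 2: $\tau>Z/\gamma-1$.** Write $t=t_h$ and $t_+=\max\{t,0\}$. Every guess whose label is not $v_k$ has $\langle f,v_k\rangle\in[0,\gamma]$. Together, these guesses have weight at most $Ke^{Z+\gamma t_+}$. On the other hand,
$$\tfrac M2e^\tau\le W_0\le Me^\tau,\qquad W_1\ge Me^{\tau+\gamma t-Z},$$
so $W_0+W_1\ge\frac M2e^{\tau+\gamma t_+-Z}$. These guesses therefore have probability at most
$$\frac{2K}{M}e^{2Z-\tau}\le\frac{6K}M\le\frac1{2\Lambda}.$$
Deleting them changes $\mathbb E_\pi\langle f,v_k\rangle$ by at most this amount. If $k\notin A$, the remaining mean is exactly $\gamma p'_h$, which proves (1).

If $k\in A$, the remaining distribution gives the values $0,\gamma,1$ the weights $W_0,W_1,W_2$. Add a fourth value $1-\gamma$ with weight $W_3=W_0W_2/W_1$. The result is the law of $\gamma X'+(1-\gamma)X$, for independent Bernoulli variables $X'$ and $X$ with means $p'_h$ and $p_h$. Its mean is exactly $\gamma p'_h+(1-\gamma)p_h$. Adding the fourth value changes the mean by at most
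$$\frac{W_3}{W_0+W_2}\le\frac{W_3}{W_0^\gamma W_2^{1-\gamma}}=\frac{W_0^{1-\gamma}W_2^\gamma}{W_1}\le M^{-\gamma}e^{Z-\gamma\tau}\le2M^{-\gamma}\le\frac1{2\Lambda}.$$
This proves (1).

**The linear fit.** At menus of turn $L$ we have $Q^\pi=\bar Q$. Backward induction with (1) gives $|Q^\pi-\bar Q|\le(L-1)/\Lambda$ at all menus. Take
$$w=\sum_{h\le L}\big(b_{h+1}[v_k]_h+\gamma\alpha_{h+1}e_h\big)+\Lambda^{-1}e_0 ,$$
so that $\|w\|^2\le2L+1\le2H$.

- At a menu, $w^\top\phi$ equals $\bar Q$, plus $1/\Lambda$ for a pass.
- At a corridor, it equals $0$ for *stop* and $(1-\gamma)b_{h+1}-1/\Lambda$ for *go*. The true values are $0$ and $(1-\gamma)b_{h+1}$.
- At gate $k$, it equals $1$ for *go* and $0$ for every *stop*. Both are exact.
- At the dead state, it equals $0$, which is exact.

The error is at most $L/\Lambda\le\zeta$ everywhere. ∎

### A.2 Proof of Lemma 5

Append one fresh rollout of $\hat\pi$ to the interaction. Its expected reward is $\mathbb EJ(\hat\pi)$.

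Define a *null user* that behaves like the user of $\mathcal M_k$, except that every move to a corridor or gate is replaced by a move to the dead state. The null user does not depend on $k$ and always yields reward $0$. Couple the two interactions by using the same coins and the same learner randomness. They agree unless one of the following occurs in the null interaction:

- (a) a response with label $v_k$ is played;
- (b) some transcript has all of its $L$ coins at most $\gamma$.

Indeed, without label $v_k$, the users can disagree only at a menu of turn $L$ with $\omega\le\gamma$. Reaching that menu requires all earlier coins to be at most $\gamma$.

The null interaction is independent of $k$ and contains at most $(N+1)L$ guesses. So (a) has probability at most $(N+1)L/K\le(N+1)\gamma^L\le(N+1)\gamma^{m'}$.

By induction on depth, each transcript is a concatenation of initial segments of at most $D+1$ rollouts. Here a rollout's segment begins at the turn where that rollout starts. If (b) occurs, one of these segments supplies at least $m'$ of the $L$ coins. The first $m'$ fresh coins of that rollout are then all at most $\gamma$. For each rollout, this has conditional probability at most $\gamma^{m'}$ given the past. So (b) has probability at most $(N+1)\gamma^{m'}$.

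Outside (a) and (b), the appended rollout has reward $0$. ∎

## Appendix B: Proof of Theorem 2

For $c$ large enough we have $1/\Gamma\le\xi/(6H)$. Increasing $\zeta$ preserves Assumption 1, so we may take $\zeta=\xi/(6H)$. All states below are reachable. We use $\beta\le\frac12$ and the inequalities
$$\xi\le\kappa\epsilon_h,\qquad \epsilon_h^2\le\xi,\qquad \epsilon_j\le\kappa\epsilon_h\ \text{ for } j>h \text{ in the same block}. \tag{2}$$

Define the soft optimal values by $V^\star(s_{H+1})=r(s_{H+1})$ and
$$Q^\star(s,y)=\mathbb E[V^\star(s')\mid s,y],\qquad V^\star(s)=\beta\ln\mathbb E_{y\sim U}\,e^{Q^\star(s,y)/\beta}.$$
They lie in $[0,1]$. Let $\pi^\star\propto e^{Q^\star/\beta}$. For every policy $\pi$, direct calculation gives, at each state,
$$V^\star=\mathbb E_{\pi}Q^\star-\beta\,\mathrm{KL}(\pi\|U)+\beta\,\mathrm{KL}(\pi\|\pi^\star). \tag{3}$$
Write $\ell(s)=\beta\,\mathrm{KL}(\hat\pi(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s))$.

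**Lemma 6.** There is a $w^\star$ with $\|w^\star\|\le B$ such that, for all $s,y,y'$,
$$\big|Q^\star(s,y)-Q^\star(s,y')-w^{\star\top}(\phi(s,y)-\phi(s,y'))\big|\le\xi .$$

Let $\mathcal W$ be the ball of radius $\xi$ about $w^\star$. Every $w\in\mathcal W$ satisfies the same inequality with $3\xi$. Initially $\mathcal W\subseteq\mathcal E$.

**Lemma 7.** If $w^\star\in\mathcal E$, then $\ell(s)\le(\lambda(s)+\xi)/\beta$ for all $s$.

**Concentration.** Call one execution of Step 2, with the steps that follow it, a *pass*. For a turn $j$ in a later block with first turn $j_0$, put
$$\bar\lambda_j(s)=\mathbb E_{\hat\pi}[\lambda(s_j)\mid s_{j_0}=s].$$
Consider the following scalar averages in a pass: those in Steps 3 and 4, the entries of $\hat\Sigma$ and $\hat c$, and the averages of $\bar\lambda_j(s_{j_0})^2$ over the rollouts of Step 2. The last kind is used only in the analysis. There are at most $(n+2)H+d^2+d$ such averages. Call the pass *accurate* if each is within $\xi/d$ of its conditional expectation.

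While $\mathcal W\subseteq\mathcal E$, all summands have absolute value at most $5$. For $\hat c$, this follows from $|R|\le1$ and $|\hat w^\top\psi|\le1+\xi+\|z\|$.

Let $I=1+\lceil d\log_2((B+1)/\xi)\rceil$. By Hoeffding's inequality and a union bound, a choice
$$n=O\big(d^2\xi^{-2}\ln(2dHI/(\xi\delta))\big)$$
ensures the following with probability at least $1-\delta$: each of the first $I(H+1)$ passes is accurate if it begins with $\mathcal W\subseteq\mathcal E$. Work on this event.

If a pass reaches Step 5, neither test fired. Under the probe, we then have for every $j>h$
$$\begin{aligned}
\mathbb E\lambda(s_j)&\le\epsilon_j+\xi &&\text{if $j$ is in the probe's block},\\
\mathbb E\bar\lambda_j(s_{j_0})^2&\le(\epsilon_j+\xi)^2+\xi\le5\xi &&\text{if $j$ is in a later block}.
\end{aligned} \tag{4}$$
For the second line, Step 4 certifies $\bar\lambda_j\le\epsilon_j+\xi$ at every sampled prefix. Accuracy transfers the empirical mean square to the population.

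If $h>0$, the test that marked turn $h$ also gives
$$\mathbb E\lambda(s_h)\ge\epsilon_h-\xi , \tag{5}$$
because marking turn $h$ does not change the law of $s_h$.

**Lemma 8.** If $\mathcal W\subseteq\mathcal E$ and the passes so far are accurate, Step 6 produces an ellipsoid that contains $\mathcal W$ and has at most half the volume of $\mathcal E$.

**Termination.** By Lemma 8, Step 6 occurs at most $d\log_2((B+1)/\xi)$ times. Between visits to Step 1 the turn $h$ strictly increases, so there are at most $I(H+1)$ passes. Each uses at most $n+Hn^2$ rollouts. Since $1/\xi=(400dH^2\ln Y/\Delta)^{4m}$, the total is at most $\Gamma\ln^3((B+2)/\delta)$ for a sufficiently large absolute constant $c$.

**Optimality.** At termination $h=0$ and the probe is $\hat\pi$. Then (4) gives $\mathbb E\lambda(s_j)\le3\kappa$ for all $j$. Telescope (3) once along an optimal policy and once along $\hat\pi$. With Lemma 7, this yields
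$$J^*-\beta H\ln Y\le\mathbb EV^\star(s_1)\le J(\hat\pi)+\sum_j\mathbb E_{\hat\pi}\ell(s_j)\le J(\hat\pi)+\frac{4H\kappa}{\beta}.$$
Hence $J^*-J(\hat\pi)\le\Delta/4+\beta\le\Delta$.

**Depth.** Number the blocks from $0$. We claim that a probe in block $i$ makes rollouts of depth at most $i$. This holds for the initial probe. A reset to one of its prefixes in a block $i'>i$ has depth at most $i+1\le i'$. This covers both the continuations in Step 4 and any new probe. Since $i'\le D$, the algorithm has depth at most $D$. ∎

### B.1 Proof of Lemma 6

We run NPG as a thought experiment. Take $T$ large enough that $\eta=1/(\beta T)$ satisfies $\eta B^2/2\le\zeta$. Set $\theta_0=0$ and $\theta_{t+1}=\theta_t+\eta w_t$, where $(w_t,g_t)$ is supplied by Assumption 1 for $\pi_t=\pi_{\theta_t}$.

Let $\bar w,\bar g,\bar Q,\bar V$ be the averages of $w_t,g_t,Q^{\pi_t},V^{\pi_t}$ over $0\le t<T$. Then $\theta_T=\bar w/\beta$, and $\bar Q(s,y)=\mathbb E[\bar V(s')\mid s,y]$.

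At each state, Jensen's inequality and Hoeffding's lemma give
$$\ln\frac{\mathbb E_Ue^{\theta_{t+1}^\top\phi}}{\mathbb E_Ue^{\theta_t^\top\phi}}=\ln\mathbb E_{\pi_t}e^{\eta w_t^\top\phi}\in\eta\,\mathbb E_{\pi_t}[w_t^\top\phi]+[0,\eta^2B^2/2].$$
Sum over $t$, multiply by $\beta$, and add $\bar g(s)$. Applying Assumption 1 on each side gives
$$\big|\beta\ln\mathbb E_Ue^{\bar Q/\beta}-\bar V\big|\le3\zeta .$$
The map $Q\mapsto\beta\ln\mathbb E_Ue^{Q/\beta}$ is $1$-Lipschitz in the supremum norm, and $\bar Q=Q^\star$ at turn $H$. Backward induction gives $|\bar Q-Q^\star|\le3(H-1)\zeta$. Hence $|Q^\star-\bar w^\top\phi-\bar g|\le3H\zeta$. Take $w^\star=\bar w$ and subtract the bounds for $y$ and $y'$. ∎

### B.2 Proof of Lemma 7

If $\|z(s)\|\ge1$, then (3) gives $\ell(s)\le1+\beta\ln Y\le2\le1/\beta$, as required.

Otherwise let $X(y)=(Q^\star(s,y)-\hat w^\top\phi(s,y))/\beta$. By Lemma 6 and $w^\star\in\mathcal E$, its range has length at most $(\|z(s)\|+\xi)/\beta$. Since $\pi^\star\propto\hat\pi e^X$, Hoeffding's lemma gives
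$$\ell(s)=\beta\ln\mathbb E_{\hat\pi}e^{X-\mathbb E_{\hat\pi}X}\le\frac{(\|z(s)\|+\xi)^2}{8\beta}\le\frac{\lambda(s)+\xi}{\beta}.$$
∎

### B.3 Proof of Lemma 8

Fix $w=\hat w+Gx\in\mathcal W$, where $\|x\|\le1$. Expectations are under the probe. Define the regression bias
$$\mathrm{bias}(s_h)=\mathbb E[2\sigma R\mid s_h]-w^\top\psi(s_h).$$

**The bias is small.** After turn $h$ the probe follows $\hat\pi$. Telescoping (3) gives
$$\mathbb E[R\mid s_h,y_h]=Q^\star(s_h,y_h)-\sum_{j>h}\mathbb E[\ell(s_j)\mid s_h,y_h].$$
The sign $\sigma$ is uniform and $\ell\ge0$. By Lemmas 6 and 7,
$$|\mathrm{bias}(s_h)|\le3\xi+\frac2\beta\sum_{j>h}\big(\mathbb E[\lambda(s_j)\mid s_h]+\xi\big).$$

We bound each conditional expectation in mean square, using Jensen's inequality, (2) and (4). If $j$ is in the probe's block, its mean square is at most $\mathbb E\lambda(s_j)\le2\kappa\epsilon_h$. If $j$ is in a later block, it is at most $\mathbb E\bar\lambda_j(s_{j_0})^2\le5\kappa\epsilon_h$. Since $\xi\le\sqrt{\kappa\epsilon_h}$, the triangle inequality gives
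$$\|\mathrm{bias}\|_{L^2}\le\Big(3+\frac{2H}\beta(\sqrt5+1)\Big)\sqrt{\kappa\epsilon_h}\le\frac{8H}\beta\sqrt{\kappa\epsilon_h}. \tag{6}$$

**One coordinate of $x$ is located.** Let $\Sigma$ and $\bar c$ be the expectations of $\hat\Sigma$ and $\hat c$. Accuracy gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le\xi$ and $\|\hat c-\bar c\|\le\xi$. Since $\operatorname{tr}\Sigma=\mathbb E\lambda(s_h)$, inequalities (5) and (2) imply
$$\mu\ge\frac{\epsilon_h-\xi}{d}-\xi\ge\frac{\epsilon_h}{2d},\qquad e^\top\Sigma e\le2\mu .$$
By the definition of the bias, $\bar c=\Sigma x+\mathbb E[\mathrm{bias}\cdot z/\nu^2]$. Cauchy–Schwarz and $\nu\ge1$ yield
$$|e^\top\hat c-\mu\,e^\top x|\le2\xi+\sqrt{2\mu}\,\|\mathrm{bias}\|_{L^2}.$$
Dividing by $\mu$ and using (6),
$$\Big|\frac{e^\top\hat c}\mu-e^\top x\Big|\le4d\kappa+\frac{16H\sqrt{d\kappa}}\beta\le\frac1{4\sqrt d}.$$

**The cut.** It follows that
$$\big(1-\tfrac1{2d}\big)\|x\|^2+8\,(e^\top x-e^\top\hat c/\mu)^2\le1 ,$$
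so the new ellipsoid contains $w$. The left side is a nonnegative quadratic function of $x$. Its quadratic part has matrix $(1-\frac1{2d})\mathrm{Id}+8ee^\top$, whose determinant is at least $8(1-\frac1{2d})^{d-1}\ge4$. Its sublevel set at $1$ therefore has at most half the volume of the unit ball. ∎
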